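# Personalization Can Defeat Pooled Exploration in Linear Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Agents in a distributed linear bandit can save on exploration in two ways. Linearity replaces the number of actions $K$ by the dimension $d$, and pooling divides the cost among $N$ agents. When all agents are compared with one common action, the savings multiply and the cost is $d/N$.

We show that, in the worst case, they stop multiplying as soon as two comparator actions are allowed. Each agent incurs its own obliviously chosen linear losses. The benchmark is the best assignment of at most $M$ distinct actions to the agents. For known $2\le M\le N$, for $2\le d\le K$, and with unrestricted communication, the minimax average regret over worst-case action sets is

$$\sqrt{T\,\min\{T,\ d,\ M(1+K/N)\}}$$

up to a factor $N^{\epsilon}\operatorname{polylog}(NKT)$, for every fixed $\epsilon>0$. It is therefore nearly optimal to ignore either the other agents or the linear structure. In particular, when $K\ge Nd$, collaboration gives no speedup polynomial in $N$. The hard instances have losses that are i.i.d. over time. The upper bound needs no similarity between the agents' losses and can be run by gossip at an additive network cost.

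## 1 Introduction

A distributed bandit has $N$ agents with different loss sequences, each observing only the loss of the action it plays. For $K$ unrelated arms, Qiu et al. (2026) showed that bandit feedback costs $K/N$. Dewasurendra (2026) proved the corresponding result for $K$ actions in $\mathbb R^d$. Pooled exploration gives regret

$$\widetilde O\Big(\sqrt{(B+d/N)T}\Big),\tag{1}$$

where $B=\widetilde\Theta(\rho^{-1/2})$ and $\rho$ is the spectral gap of the network. Once $N\ge d$, the dimension disappears.

Both results use one comparator for the whole network. A heterogeneous population may be served much better by a short menu of $M$ actions. If the corresponding groups were known, each could pool its own exploration, at an average cost of $Md/N$. If the menu were known, each agent would face an $M$-armed bandit. When neither is known, these two costs suggest the rate

$$\sqrt{M(1+d/N)T}.\tag{2}$$

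We prove that (2) is attainable for unrelated arms, where $d=K$, but fails by a polynomial factor for general linear actions. For $M\ge2$ and $T\ge d$, the worst-case rate up to subpolynomial factors is

$$\min\Big\{\sqrt{dT},\ \sqrt{M(1+K/N)T}\Big\}.\tag{3}$$

The first term uses no communication. The second uses no geometry.

The obstruction is the following. An agent that has not singled out an action sees that action's direction at a low signal-to-noise ratio. Many such observations reveal only low-order moments of the action's value across the population. The first moment suffices to find the best common action. Whether an action belongs on a menu depends on the tail of the distribution, which a few moments do not determine.

The upper bound faces a different difficulty. An agent can test only a few arms, and their values change over time. Our agents recommend an arm when it beats a switching benchmark formed from other sampled arms. A Fibonacci-type inequality keeps the recommendation lists short, and any arm that many agents regret missing spreads through the population.

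**Contributions.**

- We construct action sets on which even a central learner gains only a subpolynomial factor from $N$ agents. The losses are i.i.d. over time, and each agent has an optimal action in a common set of size two (Theorem 3).
- For arbitrary bounded oblivious losses and known $M$, we give an algorithm with average regret $\widetilde O(\sqrt{M(1+K/N)T}+D)$, where $D$ is the communication latency (Theorem 9).
- Together these determine the worst-case minimax regret for $2\le M\le N$, up to polylogarithmic factors and a factor $\exp(O(\sqrt{\log N\log\log(NKT)}))$ (Theorem 10).

**Related work.** Christiano (2016) studied the same benchmark under full information and left bandit feedback open. Azizi et al. (2022) studied it for bandit tasks that arrive one after another. Awerbuch and Kleinberg (2005) allow time-varying costs and dishonest agents, but the members of a coalition must have equal expected costs. Stochastic clustering results assume equal or nearly equal mean rewards within a group (Gentile et al., 2014; Pal et al., 2023; Lee et al., 2023; Lu and Zhang, 2026). Our groups share only a comparator, and our agents are honest.

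The lower bound adapts the hidden-direction construction and Legendre moment correction that Diakonikolas et al. (2017) used against statistical-query algorithms. Here it applies to all algorithms, because each agent supplies little information. Hermite expansions are a standard way to turn moment matching into a divergence bound (Wu and Yang, 2020). The upper bound draws on Clarkson's (1995) sampling and reweighting method and on implicit exploration (Neu, 2015). Comparing an arm with pieces of sampled arms comes from the memory-efficient experts algorithm of Peng and Rubinstein (2023).

Table 1: Regret per agent for $T\ge d$, up to logarithmic factors.

| Result | Comparators | Regret |
|---|---|---|
| Dewasurendra, gossip | one | $\sqrt{(B+d/N)T}$ |
| Bubeck et al., no communication | any | $\sqrt{dT}$ |
| Azizi et al., sequential tasks | $M$ | $M^{3/2}\sqrt T+(M^4K/N)^{1/3}T$ |
| This paper, gossip | $M$ | $\sqrt{M(1+K/N)T}+B$ |
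| This paper, lower bound | $M\ge2$ | $N^{-\epsilon}\sqrt{\min\{d,M(1+K/N)\}T}$ |

## 2 Problem and Algorithm

Assume $N\ge2$, $T\ge3$, and $2\le d\le K$. The agents share a known set of at most $K$ actions $a_k\in\mathbb R^d$. Before play, an adversary fixes vectors $\theta_t(i)$ with $\ell_t(i,k)=\langle a_k,\theta_t(i)\rangle\in[-1,1]$. In round $t$, each agent $i$ plays $A_t(i)$ and observes $\ell_t(i,A_t(i))$. Define

$$\operatorname{Reg}^M_T=\max_{\substack{\pi:[N]\to[K]\\|\pi([N])|\le M}}\ \frac1N\,\mathbb E\sum_{i=1}^N\sum_{t=1}^T\big[\ell_t(i,A_t(i))-\ell_t(i,\pi(i))\big].$$

Let $\mathcal R_M^*$ be the supremum over action sets of the minimax value of $\operatorname{Reg}^M_T$, with unrestricted communication between rounds.

The bound (1) evaluates each agent on the global average loss. In that algorithm the agents' policies differ by at most $2/(KT)$ in Euclidean norm (Dewasurendra, 2026, Equation 23). Hence (1) also bounds $\operatorname{Reg}^1_T$, up to an additive constant.

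Throughout, $\Lambda=\lceil C_0\log(NKT)\rceil$ for a sufficiently large numerical constant $C_0$.

**Communication.** Our algorithm needs only the sum of binary vectors held by the agents. *Latency* $D$ means that, in round $t$, everyone knows this sum as it stood at the end of a prescheduled round in $[t-D,t-1]$. The vectors are zero before round one. Broadcast has $D=1$.

Accelerated gossip contracts consensus error by a factor $\varepsilon$ in $O(\rho^{-1/2}\log(1/\varepsilon))$ steps (Ye et al., 2023, Proposition 1). Rounding then recovers integer sums exactly, so gossip has $D=O(\rho^{-1/2}\log N)$.

**Parameters.** The algorithm ignores the action vectors and rescales losses to $[0,1]$. Set

$$G=\lceil\log_2N\rceil,\quad J=\lceil\log_2T\rceil,\quad \kappa_0=M(1+K/N),\quad Q=9\Lambda^2\kappa_0.$$

For scales $0\le j\le J$ and indices $0\le h\le G^2+1$, set

$$p_j=\frac{2^jM}{N},\quad \eta_j=\frac{2^{-j-1}}{\sqrt{QT}},\quad r_j=\frac{\Lambda}{\eta_j},\quad \lambda_h=5(G^2+1-h)+3,\quad S_j=\lambda_0r_j.$$

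**Layers.** Before play, the agents choose layers at random. Layer $h\ge1$ belongs to generation $g=\lfloor(h-1)/G\rfloor$. For $h=1,2,\dots$, each unassigned agent independently joins layer $h$ with probability $\alpha_g=2^{g-G}$. Everyone is assigned by layer $G^2+1$.

At each scale, an agent publishes a list of at most $2\Lambda$ arms. Let $Y^h_t(k,j)$ be one plus the number of agents in layers below $h$ that list $k$ at scale $j$, in the snapshot available at round $t$. Agents in layer $h$ read only $Y^h$.

**Pools.** For every pair $(k,j)$, an agent has a *working item* and a *trial item*. Both play arm $k$. For each pair, it draws independent uniform thresholds $U^1,\dots,U^\Lambda,V\in[0,1]$ once.

In layer $h$, the working item is *eligible* in round $t$ if $\min_cU^c\le p_jY^h_t(k,j)$. The trial item is eligible if $V\le p_jY^h_t(k,j)$. If at most $2^jQ$ items of scale $j$ are eligible, they are *awake*. Otherwise no item of that scale is awake.

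**Round protocol.** Let $\psi_j(z)=\eta_j(e^{\eta_j\max\{z,0\}}-1)$. For an item $e$ of scale $j$, define

$$\phi_e(z)=\min\{\psi_j(z),T\eta_j^2\}+\mathbf 1\{e\text{ is working}\}\,\psi_j(z-\lambda_hr_j).\tag{4}$$

Each item has a score, initially $z_0(e)=0$. In round $t$, the agent does the following.

1. It draws each awake item $e$ with probability $x_t(e)=\phi_e(z_{t-1}(e))$. With the remaining probability, it plays arm 1 and discards the feedback.
2. It sets $\widehat\ell_t(e)=\ell_t(e)\mathbf 1\{e\text{ is drawn}\}/(x_t(e)+\eta_j)$.
3. It finds the largest $\delta_t\in[0,1]$ with $\sum_{e\text{ awake}}\phi_e(z_{t-1}(e)+\delta_t-\widehat\ell_t(e))\le1$.
4. It sets $z_t(e)=\max\{0,z_{t-1}(e)+\delta_t-\widehat\ell_t(e)\}$ for awake items, and $z_t(e)=0$ for the others.
5. At scale $j$, it lists the arms whose trial items have $z_t(e)\ge3S_j$. If more than $2\Lambda$ qualify, it lists none.

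Each $\phi_e$ is continuous and nondecreasing, and vanishes at zero. By induction, the probabilities in step 1 sum to at most one, and $\delta_t=0$ is feasible in step 3. We put $x_t(e)=0$ for items that are not awake.

## 3 A Hidden Direction Resists Pooling

Let $\gamma$ be the standard Gaussian law and $\varphi_s$ the density of $\mathcal N(0,s)$. Set

$$b=\sqrt{2\Lambda},\quad R=4b,\quad m=\Big\lceil\sqrt{\tfrac{\log N}{\log\Lambda}}\Big\rceil,\quad \beta=\frac{1}{3(8R)^m},\quad v=\frac1{R^2}\Big(\frac{\beta^2}{100N}\Big)^{\frac1{m+1}}.$$

Write $\Xi=\exp\sqrt{\log N\log\Lambda}$. Since $8R\le\Lambda$ and $N^{1/(m+1)}\le\Xi$,

$$1/\beta\le3\Lambda\Xi,\qquad 1/v=O(\Lambda^2\Xi).\tag{5}$$

**Lemma 1 (Hidden atom).** *There is a probability law $\nu$ that agrees with $\gamma$ outside $[-R,R]$, has $\nu(\{R\})=\beta$, and satisfies*

$$\mathbb E_{y\sim\mathcal N(0,v)}f(y)^2\le1+\frac{3\beta^2}{100N},\qquad f(y)=\int\frac{\varphi_{1-v}(x-y)}{\varphi_1(x)}\,\nu(dx).$$

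Appendix A constructs $\nu$ by matching $m$ Gaussian moments. The next lemma shows that adaptive coordination across agents cannot detect it.

**Lemma 2 (Pooled testing bound).** *Fix a unit vector $u$. Let $\xi_1,\dots,\xi_n$ be independent, with $n\le N$. Under $\mathbb P_0$ they are standard Gaussian vectors. Under $\mathbb P_u$, the coordinate $X_i=\langle u,\xi_i\rangle$ has law $\nu$, and the orthogonal part is an independent standard Gaussian.*

*A learner makes a bounded number of measurements $\langle w,\xi_i\rangle+\mathcal N(0,1)$ with independent noises, choosing $i$ and $w$ adaptively. Suppose the measurements of each $\xi_i$ always satisfy $\sum\langle w,u\rangle^2\le v$. Then the two laws of the transcript have total variation distance at most $\beta/8$.*

*Proof.* Include the learner's random seed in the transcript. Under $\mathbb P_0$, the posteriors of the $\xi_i$ are independent Gaussians. Their covariances are $(I+\sum ww^\top)^{-1}\succeq I-\sum ww^\top$, where the sum runs over the measurements of $\xi_i$. Thus $X_i$ has posterior variance at least $1-v$.

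Reveal one more Gaussian measurement of each $X_i$. Choose its noise variance, possibly infinite, so that the posterior variance under $\mathbb P_0$ becomes exactly $1-v$. This choice depends only on the transcript, so the same rule applies under $\mathbb P_u$. Extra observations cannot decrease total variation.

Under $\mathbb P_0$, given the enlarged transcript, $X\sim\mathcal N(y,(1-v)I_n)$ for a transcript-dependent vector $y$. Hence $X-y$ is independent of $y$. Since $X\sim\mathcal N(0,I_n)$, characteristic functions give $y\sim\mathcal N(0,vI_n)$, whatever the learner's strategy.

Given $X=x$, the transcript has the same law under both hypotheses. By Bayes' rule, its density relative to $\mathbb P_0$ is $\prod_i\varphi_{1-v}(x_i-y_i)/\varphi_1(x_i)$. This holds for every $x$ because the Gaussian likelihood is continuous in $x$. Integrating against $\nu^{\otimes n}$ gives the likelihood ratio $\prod_if(y_i)$. Lemma 1 yields

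$$\chi^2(\mathbb P_u\|\mathbb P_0)\le e^{3\beta^2/100}-1\le\beta^2/16.$$

Total variation is at most $\frac12\sqrt{\chi^2}$. $\square$

**Theorem 3 (Two-action lower bound).** *Let $16\le\omega\le T$ and $d\ge1+5\omega\log K$. There is a set of $K$ actions in $\mathbb R^d$ with the following property. For every $n\le N$ with $4n\omega\le\beta(K-1)$, there is a random $n$-agent instance such that:*

- *given the instance, the losses lie in $[-1,1]$ and are i.i.d. over time;*
- *each agent has an optimal action in $\{k,K\}$, for one hidden index $k$;*
- *every central learner has expected average regret at least $\beta\sqrt{v\omega T}/15$ against these optimal actions.*

*Proof.* **Actions.** Choose unit vectors $u_1,\dots,u_{K-1}\in\mathbb R^{d-1}$ with $\langle u_k,u_{k'}\rangle^2\le1/\omega$ for $k\ne k'$. Normalized random sign vectors work with positive probability, since each pair fails with probability at most $2e^{-(d-1)/(2\omega)}\le2K^{-5/2}$. Put $a_k=(u_k,0)$ for $k<K$ and $a_K=(0,1)$.

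**Losses.** Let $\varepsilon=\sqrt{v\omega/(2T)}\le1$. For independent standard Gaussian vectors $\zeta_t(i)$, set

$$\theta_t(i)=-\frac1{5b}\big(\varepsilon\xi_i+\zeta_t(i),\ 2\varepsilon b\big).$$

Let $\mathbb P_0$ and $\mathbb P_k=\mathbb P_{u_k}$ be as in Lemma 2. Extend the learner arbitrarily to unbounded feedback. Up to a known scaling, playing $k'<K$ is a measurement with $w=\varepsilon u_{k'}$. Playing $K$ reveals nothing.

Under $\mathbb P_k$, write $\xi_i=X_iu_k+\xi_i^\perp$. Let $\widetilde{\mathbb P}_k$ be $\mathbb P_k$ conditioned on

$$|X_i|\le R,\qquad|\langle u_{k'},\xi_i^\perp\rangle|\le b,\qquad|\langle u_{k'},\zeta_t(i)\rangle|\le b\qquad\text{for all }i,t,k'.$$

This event fails with probability at most $6NKTe^{-\Lambda}$, which is at most $\beta/8$ by (5). It is a product event, so the noises remain independent, identically distributed, and centered. Our instance draws $k$ uniformly from $[K-1]$ and uses $\widetilde{\mathbb P}_k$.

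For $k'\ne k$ we now have $|\langle u_{k'},\xi_i\rangle|\le R/4+b=2b$. All losses therefore lie in $[-1,1]$, and either $k$ or $K$ is optimal for each agent. If $X_i=R$, every action other than $k$ has gap at least $2\varepsilon/5$.

**Exposure.** Call $k$ *exposed* if some agent plays it more than $T/\omega$ times. Each agent exposes fewer than $\omega$ actions. Averaging over $k$,

$$\mathbb E_k\,\mathbb P_0(k\text{ is exposed})\le\frac{n\omega}{K-1}\le\frac\beta4.$$

For fixed $k$, stop the experiment when the chosen actions first expose $k$, before their feedback is revealed. The stopped transcript determines whether $k$ is exposed. Each agent's measurements in it satisfy

$$\sum\langle w,u_k\rangle^2\le\varepsilon^2(T/\omega+T/\omega)=v.$$

Lemma 2 applies. Including the cost of conditioning,

$$\mathbb E_k\,\widetilde{\mathbb P}_k(k\text{ is exposed})\le\beta/4+\beta/8+\beta/8=\beta/2.$$

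For each agent, $X_i=R$ has probability at least $\beta$. So with probability at least $\beta/2$, we have $X_i=R$ and $k$ is not exposed. The agent then accumulates a total gap of at least $(2\varepsilon/5)(T/2)$. All gaps are nonnegative, so its expected regret is at least $\beta\varepsilon T/10\ge\beta\sqrt{v\omega T}/15$. $\square$

## 4 Short Lists Are Enough for Unrelated Arms

We now analyze the algorithm, with losses in $[0,1]$. For a fixed agent, let $L(e;a,t)$ be the loss of an item or arm over rounds $(a,t]$. Write $\widehat F_t=\sum_{s\le t}\delta_s$ and

$$Z_t(e)=\max\{\widehat F_t-\widehat F_a-L(e;a,t):\ 0\le a\le t,\ e\text{ is awake on }(a,t]\}.$$

The empty interval is allowed, so $Z_t(e)\ge0$. We add a subscript $i$ when the agent matters.

The quantity $\widehat F$ acts as a target loss. The agent nearly meets this target, and the scores measure how far each item has recently beaten it.

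**Lemma 4 (Cost of play).** *Each agent's expected loss is at most $\mathbb E\widehat F_T+4(J+1)\sqrt{QT}$.*

**Lemma 5 (Score accuracy).** *With probability at least $1-1/(2T)$, for every agent, every round, and every item $e$ of scale $j$,*

$$z_t(e)-3r_j\le Z_t(e)\le z_t(e)+r_j.\tag{6}$$

*On this event, every working item in layer $h$ satisfies*

$$Z_t(e)\le(\lambda_h+2)r_j\le S_j-3r_j.\tag{7}$$

Both lemmas are proved in Appendix B. The list length rests on a deterministic fact.

Fix $t$, and suppose each arm is available in some set of rounds. Call $k$ *essential* if it is available on a nonempty suffix $(a,t]$ and its loss there is at least one less than that of every competing schedule. A competing schedule splits $(a,t]$ into at most three intervals. On each, it uses an arm other than $k$ that is available throughout that interval.

**Lemma 6 (Few essential arms).** *At most $3+3\log T$ arms are essential.*

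*Proof.* Label the essential arms $1,\dots,n$ so that their suffixes begin at $t_1\le\dots\le t_n$. For $k<l$, arm $k$ is available on $(t_l,t]$. Hence

$$\Delta(k,l):=L(k;t_l,t)-L(l;t_l,t)\in[1,T].$$

Take $k<l\le n-2$. On $(t_l,t]$, play $k$ through time $t_{l+1}$, then $l+1$ through time $t_{l+2}$, and then $l+2$. This schedule avoids $l$, and its loss is

$$L(k;t_l,t)-\Delta(k,l+1)-\Delta(l+1,l+2).$$

Since $l$ is essential, $\Delta(k,l)\ge\Delta(k,l+1)+\Delta(l+1,l+2)$. The numbers $\Delta_l=\min_{k<l}\Delta(k,l)$ therefore satisfy $\Delta_l\ge\Delta_{l+1}+\Delta_{l+2}$. For $n\ge3$ this gives $T\ge\Delta_2\ge(3/2)^{n-3}$. $\square$

Let $\mathcal E$ be the event that (6) always holds, that no pool exceeds its cap $2^jQ$, and that no list exceeds its cap $2\Lambda$.

**Lemma 7 (The caps rarely bind).** $\mathbb P(\mathcal E)\ge1-1/T$.

**Lemma 8 (Spreading).** *Let $W_i(k)=\widehat F_{i,T}-L_i(k;0,T)$ and $\Theta_j=GD+(4G+1)S_j$. For every arm $k$ and scale $j$,*

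$$\mathbb E\big[\mathbf 1_{\mathcal E}\cdot\#\{i:W_i(k)>\Theta_j\}\big]\le20G^3\Lambda/p_j.$$

Appendices C and D prove these lemmas. Integrating the tail bound gives the regret.

**Theorem 9 (Personalized upper bound).** *Let $1\le M\le N$ be known. For arbitrary oblivious losses in $[-1,1]$ and latency $D$, the algorithm of Section 2 satisfies*

$$\operatorname{Reg}^M_T\le C\Big(\Lambda^{10}\sqrt{M(1+K/N)T}+D\log N\Big)$$

*for a numerical constant $C$.*

*Proof.* We have $W_i(k)\le T\le\Theta_J$. For any assignment $\pi$,

$$\sum_iW_i(\pi(i))\le N\Theta_0+\sum_{k\in\pi([N])}\sum_{j<J}(\Theta_{j+1}-\Theta_j)\,\#\{i:W_i(k)>\Theta_j\}.$$

Here $\Theta_{j+1}-\Theta_j=(4G+1)2^jS_0$ and $1/p_j=2^{-j}N/M$. If $\pi$ uses at most $M$ arms, Lemmas 7 and 8 give

$$\frac1N\,\mathbb E\sum_iW_i(\pi(i))\le\Theta_0+20J(4G+1)G^3\Lambda S_0+1.$$

Use $G,J\le\Lambda$ and $S_0=O(\Lambda^4\sqrt{\kappa_0T})$, and add the cost in Lemma 4. Undoing the rescaling doubles the regret. $\square$

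## 5 Minimax Regret

**Theorem 10 (Minimax rate).** *Let $2\le M\le N$, $2\le d\le K$, and $T\ge3$. Put $\kappa=\min\{T,d,M(1+K/N)\}$. For numerical constants $c,C>0$,*

$$\frac{c\,\sqrt{\kappa T}}{\Lambda^3\exp(2\sqrt{\log N\log\Lambda})}\ \le\ \mathcal R^*_M\ \le\ C\Lambda^{10}\sqrt{\kappa T}.$$

*The upper bound remains attainable with any latency $D\le\sqrt T$.*

*Proof.* Arbitrary play has regret at most $2T$. EXP2 with John's exploration has regret $O(\sqrt{dT\log K})$ against every action, for oblivious linear losses in $[-1,1]$ (Bubeck et al., 2012). Each agent can run it alone. The best of these two options and Theorem 9 gives the upper bound.

For the lower bound, first use $k_0=\min\{d,M\}$ coordinate vectors as actions. There is a distribution over $k_0$-armed loss sequences on which every learner has expected regret at least $\frac1{20}\min\{T,\sqrt{k_0T}\}$ (Auer et al., 2002, Theorem 5.1). Give the agents independent draws. Each agent could simulate all the others, so communication does not help. Thus

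$$\mathcal R^*_M\ge\tfrac1{20}\sqrt{T\min\{T,d,M\}}.\tag{8}$$

Next put $\kappa_1=\min\{T,d,MK/N\}$ and

$$\omega=\min\Big\{T,\ \frac{d-1}{5\log K},\ \frac{\beta(K-1)M}{12N}\Big\}\ge\frac{\beta\kappa_1}{24\Lambda}.$$

Suppose $\omega\ge16$. Split the agents into $M-1$ groups of size at most $3N/M$. Give the groups independent instances from Theorem 3, on the same action set. Their optimal actions form a menu of size at most $M$. Each group could simulate the others, so Theorem 3 applies to each. By (5),

$$\mathcal R^*_M\ge\frac{\beta\sqrt{v\omega T}}{15}\ge\frac{c\sqrt{\kappa_1T}}{\Lambda^3\Xi^2}.$$

If $\omega<16$, then $\kappa_1=O(\Lambda^2\Xi)$, and the same final bound follows from (8). It remains to note that $\kappa\le\min\{T,d,M\}+\kappa_1$. $\square$

For every $\epsilon>0$ we have $\Xi^2\le N^\epsilon\Lambda^{1/\epsilon}$. This gives the form stated in the abstract.

**Corollary 11 (One comparator versus two).** *Let $d\to\infty$, with $K=Nd$ and $d\le N,T\le d^{O(1)}$. Then*

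$$\mathcal R^*_1=\widetilde O(\sqrt T),\qquad \mathcal R^*_2=d^{1/2+o(1)}\sqrt T.$$

*Proof.* Apply (1) with exact averaging on the complete graph, and Theorem 10 with $\kappa=d$. $\square$

**Where pooling matters.** In the worst case, collaboration gives a polynomial gain only when $N$ substantially exceeds $MK/d$. The population must be large enough to share out the testing of individual actions.

**Computational cost.** Each agent does $\widetilde O(K)$ arithmetic operations and solves one monotone scalar equation per round. It publishes $O(\Lambda^2)$ arm names. A direct gossip implementation mixes $O(K\Lambda^3)$ counts, indexed by layer, scale, and arm.

## 6 Discussion

Pooled exploration works for a common comparator because the objective depends only on the mean loss vector. A menu of two actions already depends on how losses are distributed across agents. Our lower bound shows that many weak linear measurements need not reveal that distribution. Our upper bound shows that a few accurate tests per agent can still be shared.

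Several questions remain. We do not know whether the factor $\Xi^2$ reflects a real subpolynomial speedup. The lower bound concerns worst-case action sets, and particular geometries may allow more pooling. The upper bound requires known $M$, honest agents, and oblivious losses. We have not determined the optimal dependence on latency when $D>\sqrt T$.

## A Proof of the Hidden-Atom Lemma

Let $P_n$ be the Legendre polynomials, and set

$$q(x)=\sum_{n=0}^m\frac{2n+1}2P_n(R)P_n(x).$$

By orthogonality, $\int_{-1}^1Pq=P(R)$ for every polynomial $P$ of degree at most $m$. We have $|P_n|\le1$ on $[-1,1]$ and $|P_n(R)|\le(2R)^n$. Thus, on $[-1,1]$,

$$\beta|q|\le\beta(m+1)^2(2R)^m/2\le1/6<\varphi_1(1).$$

It follows that

$$\nu(dx)=\gamma(dx)+\beta\delta_R(dx)-\beta q(x)\mathbf 1_{[-1,1]}(x)\,dx$$

is a probability law that matches the first $m$ moments of $\gamma$. Here $\delta_R$ is the point mass at $R$. The measure $|\nu-\gamma|$ is supported on $[-R,R]$ and has mass at most one.

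Let $H_n$ be the orthonormal Hermite polynomials for $\gamma$. Mehler's formula states that, for $0\le s<1$,

$$\frac{\varphi_{1-s^2}(x-sz)}{\varphi_1(x)}=\sum_{n\ge0}s^nH_n(x)H_n(z).$$

Take $s=\sqrt v$ and $z=y/\sqrt v$, and integrate against $\nu-\gamma$. Parseval's identity, moment matching, and Cauchy–Schwarz give

$$\mathbb Ef(y)^2-1=\sum_{n>m}v^n\Big(\int H_n\,d(\nu-\gamma)\Big)^2\le(vR^2)^{m+1}\sup_{|x|\le R}\sum_{n\ge0}R^{-2n}H_n(x)^2.$$

We used $vR^2\le1$. Mehler's formula with $z=x$ and $s=R^{-2}$ bounds the last sum by $e/\sqrt{1-R^{-4}}\le3$. The definition of $v$ now proves Lemma 1. $\square$

## B Local Scores

For an item of scale $j$, abbreviate $\eta=\eta_j\le1/2$ and $r=r_j\ge1$. Our parameters ensure $\psi_j(r)\ge1\ge T\eta^2$. The first term of (4) is therefore constant for $z\ge r$, while the second vanishes for $z\le3r$. Consequently, almost everywhere,

$$\phi_e'\le\eta(\phi_e+\eta).\tag{9}$$

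*Proof of Lemma 4.* Let $\Phi_e(z)=\int_0^z\phi_e$, which is zero for $z\le0$. Consider an awake item and write $x=x_t(e)$. Its score rises by at most one in round $t$. By (9), $\phi_e+\eta\le e^\eta(x+\eta)\le2(x+\eta)$ along this move. Taylor's inequality gives

$$\Phi_e(z_t)-\Phi_e(z_{t-1})\le x(\delta_t-\widehat\ell_t)+\eta(x+\eta)(1+\widehat\ell_t^{\,2}).$$

Conditionally on the past, $\mathbb E[x\widehat\ell_t]\ge x\ell_t-\eta$ and $\mathbb E[(x+\eta)\widehat\ell_t^{\,2}]\le1$. The potentials start at zero and stay nonnegative. Resetting a score only lowers its potential.

Write $\bar x_t=\sum_ex_t(e)$, and let $\bar\eta_t$ be the sum of the rates of the awake items. Summing over items and rounds gives

$$\mathbb E\sum_t\sum_ex_t(e)\ell_t(e)\le\mathbb E\sum_t(\bar x_t\delta_t+4\bar\eta_t).$$

The fallback play costs at most $1-\bar x_t$. If $\delta_t<1$, the constraint in step 3 is tight. By (9), $\phi_e(z_t)\le x+3\eta$, so in that case $1-\bar x_t\le3\bar\eta_t$. In every round, therefore,

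$$1-\bar x_t\le(1-\bar x_t)\delta_t+3\bar\eta_t.$$

The total expected loss is at most $\mathbb E\widehat F_T+7\,\mathbb E\sum_t\bar\eta_t$. The pool caps give $\sum_t\bar\eta_t\le(J+1)\sqrt{QT}/2$. $\square$

*Proof of Lemma 5.* The inequality $e^y-1\le y/(1-y)$ for $0\le y<1$ gives $\mathbb Ee^{\eta\widehat\ell_t}\le1+\eta\ell_t\le e^{\eta\ell_t}$, conditionally on the past. If $x_t\ge T\eta^2$, then $e^{-y}\le1-y+y^2/2$ also gives

$$\mathbb Ee^{\eta(\ell_t-\widehat\ell_t)}\le e^{3\eta^2/(2x_t)}\le e^{3/(2T)}.$$

Apply Markov's inequality to the resulting supermartingales. For a fixed item and interval $I$, with probability at least $1-6e^{-\Lambda}$,

$$\sum_{t\in I}(\widehat\ell_t-\ell_t)\le r,\qquad\sum_{t\in I}\mathbf 1\{x_t\ge T\eta^2\}(\ell_t-\widehat\ell_t)\le r.\tag{10}$$

A union bound over at most $2NK(J+1)T^2$ choices gives the stated probability.

On any awake interval $(a,t]$ we have $z_t\ge\sum_{a<s\le t}(\delta_s-\widehat\ell_s)$. The first part of (10) gives $Z_t\le z_t+r$.

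For the other direction, assume $z_t>3r$. Let $a$ be the earliest time such that $z_s\ge r$ for all $s\in[a,t]$. Then $z_a\le r+1\le2r$. Throughout $(a,t]$, the item is awake, its score is not truncated at zero, and $x_s\ge T\eta^2$. The second part of (10) gives

$$z_t-2r\le z_t-z_a\le\widehat F_t-\widehat F_a-L(e;a,t)+r.$$

This proves (6). For a working item, $\phi_e(z_t)\le1$ forces $z_t\le(\lambda_h+1)r$. Since $\lambda_h\le\lambda_0-5$, we obtain (7). $\square$

## C Pool and List Sizes

*Proof of Lemma 7.* A sum of independent indicators with mean $\mu$ exceeds $2\mu+\Lambda$ with probability at most $e^{-\Lambda}$. We use this fact twice.

Fix an agent, a scale $j$, and a round $t$. Condition on the layer assignment and on all randomness in layers below the agent's layer $h$. This fixes the entire trajectory $Y^h$. The agent's own thresholds remain independent and uniform.

The list caps give $\sum_kY^h_t(k,j)\le K+2\Lambda N$. The expected number of eligible items is at most

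$$(\Lambda+1)p_j(K+2\Lambda N)\le4\Lambda^22^j\kappa_0.$$

So the pool cap is exceeded with probability at most $e^{-\Lambda}$.

For $u\in[0,1]^K$, declare arm $k$ available in the rounds $s$ with $u_k\le p_jY^h_s(k,j)$. Let $f_k(y,u)$ indicate that $k$ is essential at time $t$ after $u_k$ is replaced by $y$. Set $\mu(u)=\sum_k\int_0^1f_k(y,u)\,dy$.

Regard $U^c$ and $V$ as vectors indexed by arms. Since $f_k(y,u)$ does not depend on $u_k$, Lemma 6 gives

$$\mathbb E\mu(U^c)=\mathbb E\sum_kf_k(U^c_k,U^c)\le3+3\log T\le\Lambda/8.$$

By Markov's inequality, some copy has $\mu(U^c)\le\Lambda/2$, except with probability $4^{-\Lambda}$. Take the first such copy. Given the $U$'s, the indicators $f_k(V_k,U^c)$ are independent. Their sum exceeds $2\Lambda$ with probability at most $e^{-\Lambda}$.

Now assume that (6) holds and that no pool cap binds. We claim that every arm $k$ that qualifies for the list has $f_k(V_k,U^c)=1$. By (6), its trial item is awake on a nonempty interval $(a,t]$ with

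$$L(k;a,t)\le\widehat F_t-\widehat F_a-3S_j+3r_j.$$

Each piece of a competing schedule uses an awake working item. Applying (7) at the end of each piece shows that the schedule has loss at least $\widehat F_t-\widehat F_a-3S_j+9r_j$. Thus $k$ is essential.

A union bound over agents, scales, and rounds, together with Lemma 5, completes the proof. $\square$

## D Proof of the Spreading Lemma

We first compare $\widehat F$ with benchmarks that do not depend on the agent's trial thresholds.

A *plan* for $(0,t]$ consists of disjoint subintervals, each assigned to a working item. An interval of scale $j$ costs its loss plus a fee $\lambda r_j$. Each uncovered round costs one. Let $F^h_{i,t}(\lambda)$ be the least cost of a plan for agent $i$ whose items are eligible throughout their intervals under the counts $Y^h$. This is defined whether or not $i$ belongs to layer $h$. It is nonincreasing in $h$ and nondecreasing in $\lambda$.

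**Lemma 12 (Benchmark sandwich).** *On $\mathcal E$, every agent $i$ in layer $h$ satisfies*

$$F^h_{i,t}(\lambda_h-3)\le\widehat F_{i,t}\le F^h_{i,t}(\lambda_h+2)\qquad\text{for all }t.$$

*Proof.* For the upper bound, apply (7) on each interval of a plan and $\delta_s\le1$ elsewhere.

For the lower bound, use induction on $t$. If $\delta_t=1$, leave round $t$ uncovered. Otherwise $\sum_e\phi_e(z_t(e))=1$. The first terms in (4) sum to at most $\sum_j2^jQT\eta_j^2\le1/2$, so some working item has $z_t(e)>\lambda_hr_j$. By (6), it is awake on a nonempty interval $(a,t]$ with

$$\widehat F_t\ge\widehat F_a+L(e;a,t)+(\lambda_h-3)r_j.$$

Append this interval to an optimal plan for $(0,a]$. $\square$

*Proof of Lemma 8.* Fix $k$ and $j$. If $p_j\ge1$, the working item $(k,j)$ is always eligible, and (7) gives $W_i(k)\le S_j$ on $\mathcal E$. Assume $p_j<1$. Define

$$\overline E^h_{i,t}=F^h_{i,t}(\lambda_h+2)-L_i(k;0,t),\qquad\underline E^h_{i,t}=F^h_{i,t}(\lambda_h-3)-L_i(k;0,t).$$

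Both start at zero and increase by at most one per round. Since $\lambda_{h+1}+2=\lambda_h-3$,

$$\overline E^{h+1}_{i,t}\le\underline E^h_{i,t}\le\overline E^h_{i,t}.\tag{11}$$

Reveal all working thresholds first. Then reveal the layers in order, each with its membership and all remaining randomness of its members. Before layer $h$ is revealed, $\overline E^h$ and $\underline E^h$ are determined for every unassigned agent. The joining coins and trial thresholds of those agents are still independent.

Fix a generation $g<G$. Put $q=\lceil8\Lambda/(\alpha_gp_j)\rceil$ and $\Gamma=4S_j+D$. We run through its $G$ layers, marking at most $q$ agents in each. Marks are reset between generations. After $n$ steps we maintain a time $\sigma_n\le T$ with two properties.

- **(a)** Every unmarked, unassigned agent has a time $u_i\in[\sigma_n,T]$ with $\overline E^{gG+n+1}_{i,u_i}\le n\Gamma$.
- **(b)** If $\mathcal E$ holds and the first $n$ steps succeed, then $Y^{gG+n+1}_t(k,j)\ge\min\{2^n,1/p_j\}$ for all $t\in(\sigma_n,T]$.

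Success is defined below. Both properties hold for $n=0$ with $\sigma_0=0$.

**Marking.** In step $n$, let $h=gG+n$. For each unmarked, unassigned agent, let $\tau_i$ be the last $t\le T$ with

$$\underline E^h_{i,t}\le(n-1)\Gamma+4S_j.$$

By (a) and (11), $\tau_i\ge u_i$. If fewer than $q$ such agents remain, mark them all and stop. Every agent of a later generation is then marked.

Otherwise, mark the $q$ agents with the smallest $\tau_i$. Let $\tau$ be the largest of their times, and set $\sigma_n=\min\{\tau+D,T\}$. For every agent still unmarked, the time $\min\{\tau_i+D,T\}$ restores (a), by (11).

**Growth.** The marks were chosen before layer $h$ was revealed. Call a newly marked agent a *carrier* if it joins layer $h$ and its trial threshold for $(k,j)$ is at most $\min\{1,2^{n-1}p_j\}$. The number of carriers is conditionally binomial, with mean at least $8\Lambda\min\{2^{n-1},1/p_j\}$.

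The step *succeeds* if this number is at least half its mean. By Chernoff's bound it fails with probability at most $e^{-\Lambda}$. Success gives at least $\min\{2^n,1/p_j\}$ carriers.

Assume that $\mathcal E$ holds and that all steps so far succeed. By (b), a carrier's trial item $e$ is awake on $(u_i,T]$, where $u_i$ is its time from step $n-1$. For every $t>\tau$, Lemma 12 gives

$$Z_t(e)\ge\underline E^h_{i,t}-\overline E^h_{i,u_i}>4S_j.$$

By (6), the carrier lists $k$ after every such round. These listings appear in all snapshots used after time $\sigma_n$. This restores (b).

**Counting.** Suppose that $\mathcal E$ holds and all $G$ steps succeed. Since $2^G\ge N\ge1/p_j$, the working item $(k,j)$ is eligible on $(\sigma_G,T]$ in every later layer. Consider an unmarked agent of generation $g+1$, in layer $h'$. Appending the interval $(u_i,T]$ to a plan gives

$$W_i(k)\le\overline E^{h'}_{i,T}\le\overline E^{h'}_{i,u_i}+S_j\le G\Gamma+S_j=\Theta_j.$$

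At most $Gq$ agents were marked. Each joins generation $g+1$ with conditional probability at most $2G\alpha_g$. That generation therefore contains at most $2G^2q\alpha_g\le18G^2\Lambda/p_j$ of them in expectation.

Sum over the $G$ choices of $g$. Generation zero has expected size at most $NG2^{-G}\le G$. Failed steps contribute at most $NG^2e^{-\Lambda}\le1$. The total is at most $20G^3\Lambda/p_j$. $\square$

## References

Auer, P., Cesa-Bianchi, N., Freund, Y., and Schapire, R. E. (2002). The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 32(1):48–77.

Awerbuch, B. and Kleinberg, R. (2005). Competitive collaborative learning. In *Conference on Learning Theory*.

Azizi, M., Duong, T., Abbasi-Yadkori, Y., György, A., Vernade, C., and Ghavamzadeh, M. (2022). Non-stationary bandits and meta-learning with a small set of optimal arms. arXiv:2202.13001.

Bubeck, S., Cesa-Bianchi, N., and Kakade, S. M. (2012). Towards minimax policies for online linear optimization with bandit feedback. In *Conference on Learning Theory*.

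Christiano, P. (2016). Collaborative prediction with expert advice. arXiv:1603.06265.

Clarkson, K. L. (1995). Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 42(2):488–499.

Dewasurendra, P. (2026). Pooled exploration closes the distributed linear-bandit gap. Manuscript.

Diakonikolas, I., Kane, D. M., and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. In *Foundations of Computer Science*.

Gentile, C., Li, S., and Zappella, G. (2014). Online clustering of bandits. In *International Conference on Machine Learning*.

Lee, C.-W., Liu, Q., Abbasi-Yadkori, Y., Jin, C., Lattimore, T., and Szepesvári, C. (2023). Context-lumpable stochastic bandits. arXiv:2306.13053.

Lu, C. and Zhang, Z. (2026). Optimal online regret for context-lumpable bandits. arXiv:2610.18258.

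Neu, G. (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. In *Advances in Neural Information Processing Systems*.

Pal, S., Suggala, A. S., Shanmugam, K., and Jain, P. (2023). Optimal algorithms for latent bandits with cluster structure. arXiv:2301.07040.

Peng, B. and Rubinstein, A. (2023). Near optimal memory-regret tradeoff for online learning. In *Foundations of Computer Science*.

Qiu, H., Zhang, M., and Cesa-Bianchi, N. (2026). Near-optimal regret for distributed adversarial bandits: A black-box approach. In *Conference on Learning Theory*. arXiv:2602.06404.

Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Annals of Statistics*, 48(4):1981–2007.

Ye, H., Luo, L., Zhou, Z., and Zhang, T. (2023). Multi-consensus decentralized accelerated gradient descent. *Journal of Machine Learning Research*, 24(306):1–50.
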